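# Matching the Outputs of Graph Convolutional Networks on Sparse Random Graphs: Sharp and Non-Monotone Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the node embeddings that a Graph Convolutional Network (GCN) computes on two independent random graphs can be matched by a permutation. For $n$ nodes and average degree $\lambda\gtrsim\log n$, Keriven, Bietti and Vaiter obtain an error term $\lambda^{-1/2}$ by passing through a continuous limit. We show that the worst case over norm-bounded GCNs of arbitrary width has order $\lambda^{-k/2}(\lambda^{k-1}/\log n)^{1/d}$. Here $d$ is the latent dimension, $k$ is the smallest integer with $\lambda^k\ge\log n$, and the networks see at least $k$ hops. Our upper and lower bounds match up to constants for degrees up to a small power of $n$, outside narrow transition windows. For $d\geq3$ the rate is not monotone: its exponent jumps at each threshold $\lambda=(\log n)^{1/k}$, and the sparser side is the more stable one. We also determine the cost of a model deformation of size $\varepsilon$, which is $\varepsilon+\sqrt{\varepsilon/\lambda}$.

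## 1 Introduction

An equivariant Graph Convolutional Network (GCN [9, 14]) returns one vector per node. Since it is usually trained on one graph and applied to another, one would like similar graphs to produce similar outputs. Two graphs rarely come with a correspondence between their nodes, so this *stability* is measured after minimizing over permutations [10, 12].

Keriven, Bietti and Vaiter [12] studied this question on latent position random graphs, where deformations in the sense of Mallat [18] can be defined. Their Theorem 2 bounds the permutation-minimizing error by a Wasserstein distance between two continuous networks, plus sampling terms. For $n$ nodes and average degree of order $\lambda\gtrsim\log n$, these terms decay polynomially in $n$, except for a term $\lambda^{-1/2}$ caused by the random edges. In the relatively sparse case $\lambda\asymp\log n$, the guarantee is therefore $1/\sqrt{\log n}$, even for two samples of the same model. Sparser graphs are not covered.

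The term $\lambda^{-1/2}$ is the true distance from a GCN to its limit. However, two samples of one model carry noise with the same law, and a permutation can pair nodes whose noise is similar. Each node has $n$ possible partners, so about $\log n$ bits of its neighborhood can be matched. We ask how much of the noise these bits remove.

**Outline and contributions.** After preliminaries in Section 2, we prove in Section 3 that the worst-case error between two samples of one model has order
$$\psi_k=\lambda^{-k/2}\Big(\frac{\lambda^{k-1}}{\log n}\Big)^{1/d}\tag{1}$$
when $\lambda^{k-1}\log\lambda\ll\log n\le\lambda^k$. At $\lambda=\log n$ this is $(\log n)^{-1/2-1/d}$. Dividing the degree by a factor of order $\log\log n$ brings the error to $(\log n)^{-1+o(1)}$, which is *smaller* when $d\geq3$. The lower bound is attained by an explicit ReLU network of width $O(\log n)$ on an Erdős–Rényi graph, and this width is necessary up to a factor $\log\log n$. In Section 4 we add deformations of the model, again with matching bounds.

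**Related work on GCNs and random graphs.** The convergence analysis of [12] has been extended to other architectures and to generalization [8, 13, 19]. These works compare a network with a continuous limit. For GCNs with random edges, the recent treatment [13] still has the rate $\lambda^{-1/2}$ and assumes $\lambda\gtrsim\log n$. Sparse graphs have been studied through local limits [1, 3], and the tree mover's distance [7] gives deterministic stability bounds by transporting computation trees. Liu and Austern [16] match embeddings of *correlated* graphs to recover a planted permutation. To our knowledge, the rate for independent graphs was not known.

**Related work on quantization.** The link between empirical Wasserstein distances and quantization is classical [4, 11, 21], and logarithmic rates are known for independent samples in Hilbert spaces [4, 15]. Our one-hop estimate adapts the product quantizers of [17]. We also use the branching process approximation of random graphs [5], and our example borrows the idea of tensor product binding [20]. The new part is the quantization rate of a nonlinear network on a random tree, which produces the thresholds in (1).

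## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for Euclidean and spectral norms. A graph $G=(A,Z)$ has adjacency matrix $A$, node signals $z_i$ and degrees $D_i$. We set $L_{ij}=A_{ij}/\sqrt{D_iD_j}$, with $0/0=0$, so that $\|L\|\le1$. For two signals on $n$ nodes,
$$\mathrm{MSE}_\Sigma(Y,Y')=\min_{\sigma}\Big(\frac1n\sum_i\|Y_i-Y'_{\sigma(i)}\|^2\Big)^{1/2},$$
where $\sigma$ ranges over permutations.

**Graph Convolutional Networks.** We use the architecture of [12] with polynomial filters. Starting from $Z^{(0)}=Z$, it computes
$$Z^{(\ell+1)}=\rho\Big(\sum_{j=0}^{K_\ell}L^jZ^{(\ell)}B_j^{(\ell)}+1_nb_\ell^\top\Big),\qquad \Phi_A(Z)=Z^{(M)}\theta+1_nb^\top .$$
The activation $\rho$ is 1-Lipschitz with $\rho(0)=0$, and $K_\ell\ge1$. The class $\mathcal N_K$ consists of the networks with $\sum_\ell K_\ell\le K$ whose weight matrices and biases have norm at most $H$, where $H\ge1$ is fixed. All widths are arbitrary, including those of the input and output.

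**Random graphs.** A model $\Gamma=(P,W,f)$ on a compact metric space $\mathcal X$ has a symmetric kernel $W$ with values in $[0,1]$. It generates i.i.d. latent variables $x_i\sim P$, signals $z_i=f(x_i)$, and conditionally independent edges with probabilities $\frac\lambda nW(x_i,x_j)$. Throughout, $2\le\lambda\le n$. We assume
$$d_W(x):=\int W(x,y)\,dP(y)\ge c_{\min},\qquad\|f(x)\|\le1\qquad\text{for all }x.\tag{2}$$
Fix an integer $d\ge2$. The class $\mathcal M$ consists of the models satisfying (2) and two further conditions. First, $\mathcal X$ has diameter at most 1 and is covered by at most $\delta^{-d}$ balls of radius $\delta$, for each $\delta\le1$. Second, $\mathcal X$ has a measurable partition into at most $n_{\mathcal X}$ pieces such that, for $x,x'$ in the same piece,
$$\max\Big\{\int|W(x,y)-W(x',y)|\,dP(y),\ \|f(x)-f(x')\|\Big\}\le c_{\rm Lip}\operatorname{dist}(x,x').\tag{3}$$
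The condition on $W$ holds for Lipschitz kernels and stochastic block models. It also holds for threshold kernels when $P$ has a bounded density on $\mathbb R^d$. We take $c_{\min}\le1/2$ and $c_{\rm Lip}\ge1$, so that our examples belong to $\mathcal M$.

**Matching error.** For independent graphs $(A,Z)\sim\Gamma$ and $(A',Z')\sim\Gamma'$, let
$$\mathcal E_\Phi(\Gamma,\Gamma')=\Big(\mathbb E\,\mathrm{MSE}_\Sigma\big(\Phi_A(Z),\Phi_{A'}(Z')\big)^2\Big)^{1/2},\qquad \mathcal E^*=\sup_{\Phi\in\mathcal N_K,\ \Gamma\in\mathcal M}\mathcal E_\Phi(\Gamma,\Gamma).$$
The positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,K,H,c_{\min},c_{\rm Lip},n_{\mathcal X}$. They never depend on $n$, $\lambda$ or the widths. We reserve $C_0$ for one sufficiently large such constant.

## 3 Matching rates of Graph Convolutional Networks

In this section both graphs come from the same model. We begin with the upper bound (proof in Appendix B).

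**Theorem 1 (Upper bound).**

(i) *If $1\le k\le K$ and $\log n\ge C_0\lambda^{k-1}\log\lambda$, then $\mathcal E^*\lesssim\psi_k+\lambda^{-(k+1)/2}$.*

(ii) *If $\log n\ge C_0\lambda^K\log\lambda$, then*
$$\mathcal E^*\lesssim\exp\Big(-c\min\big\{(\log n)^{1/(K+1)},\ \lambda^{-K}\log n\big\}\Big).$$

When $\log n\le\lambda^k$, the second term in (i) is at most $\psi_k$, because $d\ge2$. The next result shows that $\psi_k$ cannot be improved (proof in Appendix C).

**Theorem 2 (Lower bound).** *Let $1\le k\le K$ and suppose that*
$$C_0\lambda^{k-1}\log\lambda\le\log n\le\lambda^k.\tag{4}$$
*Let $\mathcal X=[0,1]^d$ with the sup metric, let $P$ be uniform and let $W\equiv1$. There are a 1-Lipschitz signal $f$ with $\sum_j\|f_j\|_\infty^2\le1$ and a ReLU network $\Phi$ with $k$ layers of order one such that, with probability at least $1-n^{-1/2}$,*
$$\mathrm{MSE}_\Sigma\big(\Phi_A(Z),\Phi_{A'}(Z')\big)\ge c\,\psi_k .$$
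*The network has no bias and all its widths are $O(\log n)$. Its weight matrices have norm at most 1, even after taking absolute values of their entries.*

The normalizations of $f$ and of the weights ensure that the signal and filter norms used in [12] stay bounded on this example.

**Corollary 1 (Exponent of the matching error).** *Under (4), with $k\le K$, we have $\mathcal E^*\asymp\psi_k$. In particular, let $\lambda=(\log n)^a$ with $a\ge1/K$ fixed, and let $k=\lceil1/a\rceil$. For all large $n$,*
$$\mathcal E^*\asymp(\log n)^{-e(a)},\qquad e(a)=\frac{ka}2+\frac{1-(k-1)a}{d}.$$
*If $0<a<1/K$, or if $\lambda$ is constant, then $\mathcal E^*$ decays faster than every power of $1/\log n$.*

This follows from the two theorems, since $(k-1)a<1\le ka$ implies (4) for large $n$.

**Discussion.** The exponent increases linearly between consecutive thresholds. At a threshold with $k<K$,
$$e(1/k)=\frac12+\frac1{kd},\qquad\lim_{a\uparrow1/k}e(a)=\frac12+\frac1{2k}.$$
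For $d\ge3$ its graph is therefore a sawtooth. The table gives the values for $d=4$ and $K\ge4$.

| $a$ | $\uparrow1/3$ | $1/3$ | $\uparrow1/2$ | $1/2$ | $\uparrow1$ | $1$ |
|---|---|---|---|---|---|---|
| $e(a)$ | $2/3$ | $7/12$ | $3/4$ | $5/8$ | $1$ | $3/4$ |
| exponent of $\lambda^{-1/2}$ | $1/6$ | $1/6$ | $1/4$ | $1/4$ | $1/2$ | $1/2$ |

The drops are abrupt. For $K\ge2$, the error has order $(\log n)^{-1/2-1/d}$ at $\lambda=\log n$, and order $(\log\log n)^{1-1/d}/\log n$ at $\lambda=\log n/(C_0\log\log n)$. Note also that $e(a)>1/2$ for every $a$. The guarantee $1/\sqrt{\log n}$ thus survives far below the relatively sparse regime.

Informally, the proof spends the $\log n$ bits as follows. Under (4) they suffice to describe the first $k-1$ hops around a node almost exactly. About $t=\log n/\lambda^{k-1}$ bits then remain for each node at distance $k-1$. They reduce the uncertainty on its state from $\lambda^{-1/2}$ to $\lambda^{-1/2}t^{-1/d}$. These $\lambda^{k-1}$ residual errors are independent and each has influence $\lambda^{-(k-1)}$, which gives (1). A drop occurs when one more hop becomes cheap enough to be listed node by node.

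For the lower bound, the network must keep these errors in separate directions, whereas plain aggregation adds them up. We let each node tensor its message with a label of its latent cell. One ReLU layer with bounded weights can do this.

**Role of the width.** The network of Theorem 2 grows with $n$, and it has to (proof in Appendix B).

**Proposition 1 (Narrow outputs).** *If $\Gamma\in\mathcal M$ and $\Phi\in\mathcal N_K$ has output dimension $p$, then*
$$\mathcal E_\Phi(\Gamma,\Gamma)^2\lesssim\lambda\, n^{-1/(2p)}+\lambda^{K+3}n^{-1/8}.$$

For polylogarithmic degrees, a fixed network thus has an error that is polynomially small in $n$. The rates $(\log n)^{-e(a)}$ require $p$ to be at least of order $\log n/\log\log n$.

## 4 Finite-sample stability to model deformations

We now compare $\Gamma=(P,W,f)$ with $\Gamma'=(P,W',f')$. We measure the perturbation by
$$N(\Gamma,\Gamma')=\Big\|\int|W(\cdot,y)-W'(\cdot,y)|\,dP(y)\Big\|_{L^2(P)}+\|f-f'\|_{L^2(P)}.$$

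**Spatial deformations.** Suppose that $\mathcal X$ lies in a Euclidean space, $W(x,y)=w(x-y)$ with $w$ Lipschitz, and $\tau$ is a Lipschitz vector field. The deformed kernel of [12] is $W_\tau(x,y)=W(x-\tau(x),y-\tau(y))$, and
$$|W-W_\tau|\le\operatorname{Lip}(w)\,\|\nabla\tau\|_\infty .$$
Deformations of the distribution reduce to this case, since $((\mathrm{Id}-\tau)_\sharp P,W,f')$ generates the same graphs as $(P,W_\tau,f'\circ(\mathrm{Id}-\tau))$. The proofs for this section are in Appendix D.

**Theorem 3 (Deformation of finite graphs).** *Let $\Phi\in\mathcal N_K$ and $\Gamma\in\mathcal M$. If $\Gamma'$ satisfies (2) and $N(\Gamma,\Gamma')\le\varepsilon$, then*
$$\mathcal E_\Phi(\Gamma,\Gamma')\le\mathcal E_\Phi(\Gamma,\Gamma)+C\Big(\varepsilon+\sqrt{\varepsilon/\lambda}+e^{-c\lambda}\Big).$$

**Proposition 2 (Both deformation terms are needed).** *There are a model $\Gamma\in\mathcal M$ with a Lipschitz translation-invariant kernel and a one-layer ReLU network $\Phi\in\mathcal N_1$ with the following property. For each $\varepsilon\in(0,1]$, the field $\tau(x)=\varepsilon x$ and the model $\Gamma'=(P,W_\tau,f)$ satisfy (2), $N(\Gamma,\Gamma')\le\varepsilon$ and*
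$$\mathcal E_\Phi(\Gamma,\Gamma')\gtrsim\varepsilon+\sqrt{\varepsilon/\lambda}.$$

Under (4) we have $e^{-c\lambda}\lesssim\psi_k$, so the preceding results combine as follows.

**Corollary 2 (Sharp finite-sample stability).** *Assume (4) with $k\le K$, and let $\varepsilon\in[0,1]$. Over all $\Phi,\Gamma,\Gamma'$ as in Theorem 3,*
$$\sup\mathcal E_\Phi(\Gamma,\Gamma')\asymp\varepsilon+\sqrt{\varepsilon/\lambda}+\psi_k .$$

For $k=1$ the middle term is absorbed by the other two. For $k\ge2$ it dominates when $\lambda\psi_k^2\ll\varepsilon\ll1/\lambda$. Below the relatively sparse regime there is thus a range of deformations in which GCNs are only Hölder-$\frac12$ stable.

**Comparison with the continuous limit.** The continuous GCN of [12] replaces $L$ with the operator
$$\mathcal Lg(x)=\int\frac{W(x,y)\,g(y)}{\sqrt{d_W(x)d_W(y)}}\,dP(y).$$
Theorem 2 of [12] compares two models through the output laws of their continuous GCNs. In a bound of that form, $\lambda^{-1/2}$ is optimal. Our improvement therefore requires comparing the models themselves.

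**Proposition 3 (Equal limits do not suffice).** *There are $\Gamma,\Gamma'\in\mathcal M$ and $\Phi\in\mathcal N_1$ whose continuous outputs are identical, and for which $\mathcal E_\Phi(\Gamma,\Gamma')\gtrsim\lambda^{-1/2}$ whenever $\lambda\ge C$.*

## 5 Conclusion and outlooks

The finite-sample stability of equivariant GCNs depends on how much of a neighborhood can be described with $\log n$ bits. This gives the exact order of the matching error, with or without deformations, and shows that it is not monotone in the degree.

Several questions remain. We have no matching bounds in the windows $\lambda^k<\log n<C_0\lambda^k\log\lambda$, for degrees above $n^{1/C_0}$, or in the regime of Theorem 1(ii). We have not tracked the dependence of the constants on $K$. Finally, our permutation depends on the network, and it would be interesting to know the best rate for one permutation shared by all of $\mathcal N_K$.

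## Broader Impact

This work is theoretical. Its rates are worst-case and vary slowly with $n$, so they should not be read as advice to remove edges in applications.

# Supplementary material

Appendix A defines the random trees used in the proofs. Appendices B, C and D contain the upper bounds, the lower bound and the deformation results. Appendix E proves three technical lemmas, and Appendix F states the standard results that we use.

## A Notations

**Message-passing form.** Every network in $\mathcal N_K$ can be written as
$$U^0(i)=z_i,\qquad U^{s+1}(i)=F_s\big(U^s(i),(LU^s)(i)\big)\quad(0\le s<K),\qquad Y_i=U^K(i),\tag{5}$$
with $\operatorname{Lip}(F_s)\lesssim1$ and $\|F_s(0,0)\|\lesssim1$. Indeed, a layer of order $K_\ell$ takes $K_\ell$ steps. Each step appends the next power $L^jZ^{(\ell)}$ to the state, and the last one applies the weights and $\rho$. We pad with identity steps if needed.

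The recursion makes sense on any locally finite graph. The output $Y_i$ depends only on the signals and incident edges of the nodes within distance $K$ of $i$. Since $\sum_jL_{ij}\sqrt{D_j}=\sqrt{D_i}$, induction on $s$ gives
$$\|Y_i\|\lesssim\sqrt{1+D_i},\qquad\|Y_i-\tilde Y_i\|\lesssim\delta\sqrt{1+D_i}.\tag{6}$$
Here $\tilde Y$ is the output on the same graph after each input vector is changed by at most $\delta$.

**Poisson tree.** The tree $\mathcal T$ has a root $o$ of type $x_o\sim P$. The children of a vertex of type $x$ form a Poisson process of intensity $\lambda W(x,y)\,dP(y)$, and its signal is $f(x)$. We write $Y_T$ for the output at the root of a tree $T$, and $\mu$ for the law of $Y_{\mathcal T}$. By (6),
$$\mathbb E\|Y_i\|^4+\mathbb E\|Y_{\mathcal T}\|^4\lesssim\lambda^2.\tag{7}$$

**Rounded trees.** For $\delta\le1$, cover $\mathcal X$ by balls of radius $\delta/2$, make them disjoint, and intersect them with the pieces in (3). Choosing one point in each nonempty part gives a map $\pi_\delta$ with $O(\delta^{-d})$ values. It preserves the pieces and moves points by at most $\delta$.

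Given integers $m_-\le m_+$ with $m_+\ge\lambda$, the rounded tree $\mathcal T^\delta$ has root type $\pi_\delta(x_o)$. A vertex of type $x$ draws a Poisson variable of mean $\lambda d_W(x)$ and clips it to $[m_-,m_+]$ to obtain its number of children. The children have types $\pi_\delta(y_w)$, where the $y_w$ are i.i.d. with law $W(x,y)dP(y)/d_W(x)$. Let $p_{\rm clip}$ be the supremum over $x$ of the probability that clipping changes the number of children.

**Signatures.** For a vertex $v$ of $T$, let $N_v$ be its number of children and $T_v$ the subtree rooted at $v$, viewed as a graph on its own. The *signature* of $T$ is
$$S(T)=\big(N_o/\lambda,\ U^0_T(o),\dots,U_T^K(o)\big).$$
We call $T$ *regular* if every $N_v$ lies in $[m_-,m_+]$, where
$$m_-=\lceil c_{\min}\lambda/2\rceil,\qquad m_+=\lceil2\lambda\rceil.\tag{8}$$
On a regular tree, $L_{uv}\asymp1/\lambda$ on every edge. Hence the row sums of $L$ and all the states in (5) are $O(1)$.

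## B Upper bounds: proofs of Theorem 1 and Proposition 1

Fix $\Gamma\in\mathcal M$ and $\Phi\in\mathcal N_K$. We first reduce matching to quantization on a rounded tree.

**Lemma 1.** *For every nonempty set $\mathcal C$ of at most $\sqrt n$ output vectors,*
$$\mathcal E_\Phi(\Gamma,\Gamma)^2\lesssim\mathbb E\operatorname{dist}(Y_{\mathcal T},\mathcal C)^2+\lambda^{K+3}n^{-1/8}.$$

*Proof.* Add $0$ to $\mathcal C$, so that $\operatorname{dist}(y,\mathcal C)\le\|y\|$, and partition the output space into Voronoi cells. Pair as many nodes of the two graphs as possible within each cell, and pair the remaining nodes arbitrarily. If $\hat\mu,\hat\mu'$ are the empirical output laws, the remaining fraction is $u=\frac12\sum_\Omega|\hat\mu(\Omega)-\hat\mu'(\Omega)|$. Lemma 3 and Cauchy–Schwarz give $\mathbb Eu\lesssim\lambda^{K+2}n^{-1/4}$.

By Cauchy–Schwarz and (7), the remaining pairs contribute $O(\lambda\sqrt{\mathbb Eu})$ to the mean squared error. The pairs within a cell contribute at most $4\,\mathbb E\operatorname{dist}(Y_1,\mathcal C)^2$. Finally, couple $Y_1$ with $Y_{\mathcal T}$ by Lemma 3, and use (7) on the event that they differ. This gives
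$$\mathbb E\operatorname{dist}(Y_1,\mathcal C)^2\le\mathbb E\operatorname{dist}(Y_{\mathcal T},\mathcal C)^2+O(\lambda^{K+3}n^{-1/2}).\qquad\square$$

**Lemma 2.** *The two trees can be coupled so that*
$$\mathbb E\|Y_{\mathcal T}-Y_{\mathcal T^\delta}\|^2\lesssim\lambda\delta^2+m_+\big(\lambda^{K+1}\delta+\lambda^Kp_{\rm clip}\big)^{1/2}.$$

*Proof.* By (3), the Poisson processes attached to $x$ and $\pi_\delta(x)$ can be made equal except with probability $c_{\rm Lip}\lambda\delta$. Couple them vertex by vertex, until they differ or clipping occurs. The expected number of vertices of depth at most $K$ in $\mathcal T$ is $O(\lambda^K)$. A failure at one of them therefore has probability $O(\lambda^{K+1}\delta+\lambda^Kp_{\rm clip})$.

Without failure, the shapes agree to depth $K+1$ and the signals differ by $O(\delta)$, so (6) applies. In case of failure, use Cauchy–Schwarz, (7) and $\|Y_{\mathcal T^\delta}\|^2\lesssim m_+$. $\square$

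Under either hypothesis of Theorem 1 we have $\log n\ge C_0\log\lambda$. Thus the last term of Lemma 1 satisfies
$$\lambda^{K+3}n^{-1/8}\le n^{-1/16}\le\lambda^{-(K+1)}.\tag{9}$$

**Proof of Theorem 1(i).** Let $T=\mathcal T^\delta$, with the bounds (8) and $\delta=\lambda^{-(3K+5)}$. Chernoff's bound gives $p_{\rm clip}\lesssim e^{-c\lambda}$. The error in Lemma 2 is then $O(\lambda^{-(K+1)})$.

Set $r=k-1$ and $t=c_0\lambda^{-r}\log n$, for a small constant $c_0$. Taking $C_0\ge2/c_0$ gives $t\ge2\log\lambda\ge1$. For each rounded type $x$, let $\mathcal C_x$ be the set provided by Lemma 5. The *code* of $T$ consists of:

- the ordered tree down to depth $r$, with its types $x_v$;
- for each vertex $v$ of depth $r$, the point $c_v\in\mathcal C_{x_v}$ nearest to $S(T_v)$, with ties broken in a fixed order.

There are $O(\lambda^r)$ vertices to describe, each with at most $\lambda^Ce^{Ct}$ possibilities. The code therefore takes at most $e^{C\lambda^rt}$ values, which is at most $\sqrt n$ when $c_0$ is small.

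Given the tree down to depth $r$, the subtrees $T_v$ at that depth are independent. Since $c_v$ depends only on $T_v$, they remain independent given the code. Let $T^{(v)}$ be obtained by replacing $T_v$ with a conditionally independent copy $T_v'$. By Lemma 4(b),
$$\|Y_T-Y_{T^{(v)}}\|\lesssim\lambda^{-r}\big(\|S(T_v)-c_v\|+\|S(T'_v)-c_v\|+\lambda^{-1}\big).$$
Apply the Efron–Stein inequality conditionally on the code, take expectations, and use Lemma 5. We obtain
$$\mathbb E\big\|Y_T-\mathbb E[Y_T\mid\text{code}]\big\|^2\lesssim\lambda^r\lambda^{-2r}\big(\lambda^{-1}t^{-2/d}+\lambda^{-2}\big)\lesssim\psi_k^2+\lambda^{-(k+1)}.$$
Let $\mathcal C$ be the set of values of $\mathbb E[Y_T\mid\text{code}]$. Lemmas 1 and 2, together with (9), conclude the proof. $\square$

**Proof of Theorem 1(ii).** For a small constant $c_1$, let
$$s=c_1\min\big\{(\log n)^{1/(K+1)},\ \lambda^{-K}\log n\big\}.$$
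The hypothesis gives $s\ge c_1C_0^{1/(K+1)}\log\lambda$, so $s/\log\lambda$ is as large as we need. Take $\delta=e^{-s}$, $m_-=0$ and $m_+=\lceil2\lambda+s\rceil$. Then $p_{\rm clip}\le e^{(e-1)\lambda-2\lambda-s}\le e^{-s}$, and the error in Lemma 2 is $O(e^{-s/4})$.

The output $Y_{\mathcal T^\delta}$ is determined by the types and numbers of children of the vertices of depth at most $K$. The logarithm of its number of values is therefore
$$O\big(m_+^K(s+\log m_+)\big)=O(\lambda^Ks+s^{K+1}).$$
This is at most $\frac12\log n$ when $c_1$ is small. Apply Lemma 1 to this set of values, and use (9) with $n^{-1/16}\le e^{-s/4}$. $\square$

**Proof of Proposition 1.** Let $R^2=\lambda n^{1/(2p)}$. The ball of radius $R$ has a $3Rn^{-1/(2p)}$-net $\mathcal C$ that contains $0$ and has at most $\sqrt n$ points. By (7),
$$\mathbb E\operatorname{dist}(Y_{\mathcal T},\mathcal C)^2\le9R^2n^{-1/p}+R^{-2}\,\mathbb E\|Y_{\mathcal T}\|^4\lesssim\lambda n^{-1/(2p)}.$$
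Lemma 1 gives the result. $\square$

## C Lower bound: proof of Theorem 2

Let $t=\log n/\lambda^{k-1}$, so that $C_0\log\lambda\le t\le\lambda$. In particular, $t$, $\lambda$ and $n$ are large when $C_0$ is large. Let $Q$ and $q$ be the largest powers of $2^d$ not exceeding $\lambda$ and $t$, respectively. We write $\operatorname{clip}(\cdot,\gamma)$ for the coordinatewise projection onto $[-\gamma,\gamma]$.

### C.1 The signal and the network

**Signal.** Choose disjoint cubes $\mathcal X_1,\dots,\mathcal X_k\subset[0,1]^d$ of side $1/(2k)$. Their total volume is at most $1/4$. Divide each $\mathcal X_i$ with $i<k$ into $Q$ cubic *cells* of side $r_Q=Q^{-1/d}/(2k)$. Divide $\mathcal X_k$ into $q$ cells of side $r_q=q^{-1/d}/(2k)$. The *core* of a cell is the concentric cube with half its side.

Assign to the cells $\Omega$ of each cube the vectors $h_\Omega$ of an orthonormal Hadamard basis. Their entries are $\pm Q^{-1/2}$, or $\pm q^{-1/2}$ for the last cube.

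For $x$ in a cell $\Omega(x)$, let $\gamma(x)$ be its distance to the boundary of that cell. Let $\beta(x)$ be the first coordinate of $x$ relative to the center of the cell, clipped to $[-\gamma(x),\gamma(x)]$. Define $f=(g_1,\dots,g_k)$, where $g_i$ vanishes outside $\mathcal X_i$ and, on $\mathcal X_i$,
$$g_i(x)=\gamma(x)h_{\Omega(x)}\quad(i<k),\qquad g_k(x)=\beta(x)h_{\Omega(x)}.$$
The function $f$ is 1-Lipschitz on each cell and vanishes on cell boundaries and outside the cubes. Hence it is 1-Lipschitz. Moreover, $\sum_j\|f_j\|_\infty^2\le k(4k)^{-2}\le1$.

**Network.** Let $e_p=1_p/\sqrt p$. For $g\in\mathbb R^Q$ and $m\in\mathbb R^p$, define, with coordinatewise absolute values,
$$g\odot m=\tfrac12\big(|g\otimes e_p+e_Q\otimes m|-|g\otimes e_p-e_Q\otimes m|\big).$$
The scalar identity $\frac12(|u+v|-|u-v|)=\operatorname{sign}(u)\operatorname{clip}(v,|u|)$ gives
$$(\gamma h_\Omega)\odot m=h_\Omega\otimes\operatorname{clip}(m,\gamma/\sqrt p).\tag{10}$$
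The network computes
$$m_k(v)=g_k(x_v),\qquad m_i(v)=g_i(x_v)\odot(Lm_{i+1})(v)\quad(i=k-1,\dots,1),\qquad Y=Lm_1.$$
The message $m_i$ has dimension $p_i=Q^{k-i}q\le\log n$, and vanishes at vertices outside $\mathcal X_i$.

This is a GCN with $k$ layers of order one and no bias. The layer producing $m_i$ stores the four blocks $\rho(\pm g_i\otimes e_{p_{i+1}}\pm e_Q\otimes Lm_{i+1})$ and the blocks $\rho(\pm g_j)$ for $j<i$. Then $m_i$ and these $g_j$ are linear functions of the stored state. The last layer stores $\rho(\pm Lm_1)$, and $\theta$ takes their difference. All widths are $O(\log n)$.

Each weight matrix consists of $O(1)$ blocks, and each block is a scalar in $[-1,1]$ times an isometry with nonnegative entries. The entrywise absolute value of the matrix therefore has norm $O(1)$. Dividing all weights by a constant gives the stated normalization. By homogeneity this only multiplies $Y$ by a constant, which we ignore.

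### C.2 Anti-concentration on the tree

We prove that there is $c_2>0$ such that, for every set $\mathcal C$ of at most $n$ vectors,
$$\mathbb P\big(\operatorname{dist}(Y_{\mathcal T},\mathcal C)>c_2\psi_k\big)\ge1/2.\tag{11}$$

Since $W\equiv1$, the types are i.i.d. uniform and independent of the shape of $\mathcal T$. Let $\mathcal F$ reveal the shape and all types outside $\mathcal X_k$. For a vertex in $\mathcal X_k$, it reveals only the cell and whether the vertex lies in the core. Given $\mathcal F$, the variables $\beta(x_w)$ of these vertices are independent, symmetric and bounded by $r_q$. For core vertices they are uniform on $[-r_q/4,r_q/4]$.

**Step 1: a subtree with distinct labels.** We build a *skeleton* of depth $k-1$, starting from the root. For $1\le i<k$, each skeleton vertex of depth $i-1$ selects $\lceil c\lambda\rceil$ children lying in the cores of distinct cells of $\mathcal X_i$, by a fixed rule based on their types. The number of occupied cores is binomial, with $Q\asymp\lambda$ trials and success probability bounded below. For small $c$, each selection thus fails with probability exponentially small in $\lambda$.

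Let $v$ be a skeleton vertex of depth $k-1$ and $\Omega$ a cell of $\mathcal X_k$. The number of children of $v$ in the core of $\Omega$ is Poisson, with mean $\nu\asymp\lambda/t\ge1$. Call $(v,\Omega)$ *selected* if this number exceeds $\nu/2$, and call these children its *leaves*. There are $\asymp\lambda^{k-1}q\asymp\log n$ pairs. They are selected independently, each with probability at least $\nu/(4+4\nu)\gtrsim1$ by Paley–Zygmund.

Let $E\in\mathcal F$ be the event that:

- the root lies outside all the cubes;
- all vertices of depth at most $k$ have degree in $[\lambda/2,2\lambda]$;
- the skeleton exists, and the number $J$ of selected pairs is at least $c_3\log n$.

The first condition has probability at least $3/4$. For small $c_3$, Chernoff and union bounds show that the others fail with probability $O(\lambda^ke^{-c\lambda}+n^{-c})$. Hence $\mathbb P(E)\ge2/3$. From now on we condition on $\mathcal F$ and assume $E$.

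**Step 2: no clipping on the skeleton.** Call a vertex of depth $i\in\{1,\dots,k\}$ *active* if its path from the root visits $\mathcal X_1,\dots,\mathcal X_i$ in this order. If $v$ is active of depth $i<k$, its parent is outside $\mathcal X_{i+1}$. Therefore
$$(Lm_{i+1})(v)=\sum_{w\text{ active child of }v}L_{vw}\,m_{i+1}(w).\tag{12}$$
The same formula holds at the root with $i=0$. By induction, $m_i(v)$ depends only on the variables $\beta$ of the active vertices of depth $k$ in the subtree of $v$. The terms in (12) are thus independent.

Say that a symmetric variable $X$ has *variance proxy* $\sigma^2$ if $\mathbb Ee^{uX}\le e^{u^2\sigma^2/2}$ for all $u$. Clipping preserves this property, since it preserves symmetry and $\mathbb Ee^{uX}=\mathbb E\cosh(uX)$.

We claim that, at an active vertex of depth $i$, each coordinate of $m_i$ is symmetric with proxy $r_q^2/p_i$. This is clear for $i=k$. The sum (12) has at most $2\lambda$ terms with weights at most $2/\lambda$, so its coordinates have proxy $8r_q^2/(\lambda p_{i+1})$. As $\lambda\ge8$, formula (10) completes the induction.

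At a skeleton vertex of depth $i\ge1$, the clipping level in (10) is at least $r_Q/(4\sqrt{p_{i+1}})$. A given coordinate is thus clipped with probability at most $2\exp(-\lambda r_Q^2/(256r_q^2))$. Since $d\ge2$ and $q\le Q\le\lambda$,
$$\lambda r_Q^2/r_q^2=\lambda(q/Q)^{2/d}\ge q\ge2^{-d}C_0\log\lambda .$$
There are $O(\lambda^{2k})$ pairs of a skeleton vertex and a coordinate. For large $C_0$, none is clipped with probability at least $9/10$.

**Step 3: small balls.** Condition further on all the variables $\beta$ except those of the leaves. When no clipping occurs on the skeleton, (10) and (12) show that $Y_{\mathcal T}$ equals
$$\tilde Y=y_0+\sum_{(v,\Omega)\text{ selected}}\zeta_{v,\Omega}\ h_{\Omega(x_{v_1})}\otimes\dots\otimes h_{\Omega(x_{v_{k-1}})}\otimes h_\Omega .$$
Here $o=v_0,v_1,\dots,v_{k-1}=v$ is the path to $v$, and
$$\zeta_{v,\Omega}=\Big(\prod_{i=1}^{k-1}L_{v_{i-1}v_i}\Big)\sum_{w\text{ leaf of }(v,\Omega)}L_{vw}\,\beta(x_w).$$
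The vector $y_0$ collects the contributions of the other active children of skeleton vertices, and is fixed by the conditioning. We use this formula to define $\tilde Y$ whether or not clipping occurs.

The $J$ tensors are orthonormal, because siblings in the skeleton lie in distinct cells. The coefficients $\zeta_{v,\Omega}$ are independent. Each is a sum of more than $\nu/2$ independent uniform variables, with weights at least $(2\lambda)^{-k}$. By Ball's theorem, its density is at most
$$\frac{C\lambda^k}{r_q\sqrt\nu}\lesssim\lambda^{k-1/2}t^{1/2+1/d}=\frac{\sqrt{\log n}}{\psi_k}.$$
A ball of radius $R$ in $\mathbb R^J$ has volume at most $(2\pi eR^2/J)^{J/2}$, and $J\ge c_3\log n$. Projecting onto the span of the tensors gives, for every $y$,
$$\mathbb P\big(\|\tilde Y-y\|\le c_2\psi_k\big)\le(Cc_2)^J\le n^{-2}$$
when $c_2$ is small enough. A union bound over $\mathcal C$ shows that the probability in (11) is at least $\frac23(1-\frac1{10}-\frac1n)\ge\frac12$.

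### C.3 Back to the graphs

Condition on the second graph, and let $\mathcal C$ be its set of outputs. Apply Lemma 3 to the partition formed by $\{y:\operatorname{dist}(y,\mathcal C)>c_2\psi_k\}$ and its complement. By (11) and Chebyshev's inequality, at least $n/4$ outputs of the first graph lie in this set, except with probability at most $C\lambda^{2K+4}/n\le n^{-1/2}$. Every permutation then has error at least $c_2\psi_k/2$. $\square$

## D Stability

**Proof of Theorem 3.** By (7) the claim is trivial for bounded $\lambda$, so let $\lambda$ be large. Generate $G\sim\Gamma$ and $G'\sim\Gamma'$ with the same latent variables and one shared uniform variable per pair of nodes. Comparing both with an independent sample of $\Gamma$, the triangle inequality reduces the claim to
$$\frac1n\,\mathbb E\sum_i\|Y_i-Y_i'\|^2\lesssim\varepsilon^2+\varepsilon/\lambda+e^{-c\lambda}.\tag{13}$$
Let $\Delta_i$ count the edges at $i$ that belong to only one graph. Given $x_i$, it is binomial with mean at most $\lambda\int|W-W'|(x_i,y)\,dP(y)$. Hence $\mathbb E\Delta_i^2\le\lambda\varepsilon+\lambda^2\varepsilon^2$.

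Call $i$ *$s$-good* if every node within distance $s$ of $i$ in $G\cup G'$ has both its degrees in $[c_{\min}\lambda/4,3\lambda]$. The expected number of self-avoiding paths of length at most $K$ from $i$ is $O(\lambda^K)$. Condition on the presence of one path and on its latent variables. Each degree of its endpoint is then within $K$ of a binomial variable with mean in $[c_{\min}\lambda/2,\lambda]$. Thus $i$ fails to be $K$-good with probability $O(\lambda^Ke^{-c\lambda})$. By (7) and Cauchy–Schwarz, such nodes contribute $O(e^{-c\lambda})$ to (13), with a smaller $c$.

Neighbors of an $(s+1)$-good node are $s$-good, and by induction $U^s$ and $U'^s$ are $O(1)$ at $s$-good nodes. Let $e_i^s=\|U^s(i)-U'^s(i)\|$ if $i$ is $s$-good, and $e_i^s=0$ otherwise. Suppose that $i$ is $(s+1)$-good. Then $|L_{ij}-L'_{ij}|\lesssim1/\lambda$ on the $\Delta_i$ differing edges, and $|L_{ij}-L'_{ij}|\lesssim L_{ij}(\Delta_i+\Delta_j)/\lambda$ on the common edges. Therefore, entrywise,
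$$e^{s+1}\lesssim e^s+Le^s+(\Delta+L\Delta)/\lambda .$$
Since $\|L\|\le1$, we get $\|e^K\|\lesssim\|e^0\|+\|\Delta\|/\lambda$. Together with $\mathbb E\|e^0\|^2\le n\varepsilon^2$, this proves (13). $\square$

**Proof of Proposition 2.** Take $\mathcal X=[0,1]$, $P$ uniform on $\{0,1\}$, $W(x,y)=(1-|x-y|)_+$ and $f(x)=x$. Then $d_W\equiv1/2$, $W_\tau\ge W$ and $N(\Gamma,\Gamma')=\varepsilon/2$. Also, $W(0,1)=0$ and $W_\tau(0,1)=\varepsilon$. Let $Y_i=\rho(z_i,(Lz)_i)\in\mathbb R^2$.

Under $\Gamma$, every output is either $(0,0)$ or has first coordinate 1. Under $\Gamma'$, a node of type 0 has output $(0,y_i)$, at distance at least $\min(1,y_i)$ from all of these. Therefore
$$\mathcal E_\Phi(\Gamma,\Gamma')^2\ge\tfrac12\,\mathbb E\big[\min(1,y_1)^2\mid x_1=0\big].$$
Given $x_1=0$, the number $b$ of neighbors of type 1 has law $\mathrm{Bin}(n-1,\lambda\varepsilon/(2n))$. Condition on this set of neighbors, and suppose that $b\ge1$. Then $\mathbb ED_1\le b+\lambda$, and each of them has expected degree at most $1+\lambda$. By Markov's inequality, with probability at least $1/2$ we have $D_1\le4(b+\lambda)$ and their average degree is at most $4(1+\lambda)$. On this event, convexity of $u\mapsto u^{-1/2}$ gives
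$$y_1\gtrsim\frac b{\sqrt{(b+\lambda)\lambda}}\gtrsim\min(1,b/\lambda).$$
If $\lambda\varepsilon\le1$, then $\mathbb P(b\ge1)\gtrsim\lambda\varepsilon$, and the squared error is $\gtrsim\varepsilon/\lambda\ge\varepsilon^2$. Otherwise $\mathbb P(b\ge\lambda\varepsilon/8)\gtrsim1$ by Paley–Zygmund, and the squared error is $\gtrsim\varepsilon^2\ge\varepsilon/\lambda$. $\square$

**Proof of Proposition 3.** Take $P$ uniform on $[0,1]$, $f(x)=x-1/2$, $W\equiv1$ and $W'\equiv1/2$. Use the network $Y=\frac12(\rho(Lz)-\rho(-Lz))=\frac12Lz$. In both models $\mathcal Lf=\int f\,dP=0$, so both continuous outputs vanish.

The signals are centered and independent of the edges. If the edge probability is $\alpha$, then
$$\mathbb E(Lz)_1^2=\frac{(n-1)\alpha}{12}\Big(\mathbb E\frac1{1+\mathrm{Bin}(n-2,\alpha)}\Big)^2=\frac{\big(1-(1-\alpha)^{n-1}\big)^2}{12(n-1)\alpha}.$$
As $\lambda\to\infty$, this is $(1+o(1))/(12\lambda)$ under $\Gamma$ and $(2+o(1))/(12\lambda)$ under $\Gamma'$. Permutations preserve norms, so
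$$\mathcal E_\Phi(\Gamma,\Gamma')\ge\big|(\mathbb EY_1^2)^{1/2}-(\mathbb EY_1'^2)^{1/2}\big|\gtrsim\lambda^{-1/2}.\qquad\square$$

## E Technical lemmas

### E.1 Graphs and trees

**Lemma 3.** *Let $\eta$ be the total variation distance between the law of $(Y_1,Y_2)$ and $\mu\otimes\mu$. Then $\eta\lesssim\lambda^{2K+4}/n$. Moreover, for every fixed finite measurable partition of the output space, the empirical law $\hat\mu$ of $Y_1,\dots,Y_n$ satisfies*
$$\sum_\Omega\mathbb E\big(\hat\mu(\Omega)-\mu(\Omega)\big)^2\lesssim\lambda^{2K+4}/n.$$

*Proof.* Reveal all edges with an endpoint within distance $K$ of $\{1,2\}$. Fix an ordered forest with two roots, height at most $K+1$ and $m$ vertices, and let $I$ be its set of vertices of depth at most $K$. Two independent Poisson trees, cut at depth $K+1$, form this forest with types $(x_u)$ with density
$$\prod_{u\in I}\frac{e^{-\lambda d_W(x_u)}}{N_u!}\prod_{uv\text{ edge}}\lambda W(x_u,x_v)$$
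with respect to $P^{\otimes m}$. Let $\alpha=\lambda/n$, and suppose that $3\lambda^2m^2\le n$. For the revealed graph, with children ordered by their indices, the corresponding density is
$$\frac{\prod_{j=2}^{m-1}(n-j)}{\prod_{u\in I}N_u!}\prod_{uv\text{ edge}}\alpha W(x_u,x_v)\ {\prod_{uv}}'\big(1-\alpha W(x_u,x_v)\big)\Big(\int\prod_{u\in I}\big(1-\alpha W(x_u,y)\big)dP(y)\Big)^{n-m}.$$
The primed product runs over the non-adjacent pairs of the forest that meet $I$. With $s=\lambda\sum_{u\in I}d_W(x_u)\le\lambda m$, the ratio of the second density to the first is at least
$$\Big(1-\frac{m^2}n\Big)(1-\alpha m^2)\,e^s\Big(1-\frac sn\Big)^n\ge1-\frac{3\lambda^2m^2}n .$$
Here we used $e^s(1-s/n)^n\ge(1-s^2/n^2)^n\ge1-s^2/n$. When $3\lambda^2m^2>n$, the same lower bound on the ratio is trivial. The forest determines both outputs, so integrating against the tree law gives $\eta\le3\lambda^2\,\mathbb Em^2/n\lesssim\lambda^{2K+4}/n$.

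For the second claim, let $\kappa=\sum_\Omega\mu(\Omega)^2$. By exchangeability, $\sum_\Omega\mathbb E\hat\mu(\Omega)^2\le1/n+\kappa+\eta$ and $\sum_\Omega\mu(\Omega)\mathbb E\hat\mu(\Omega)\ge\kappa-\eta$. Expanding the square gives the bound $1/n+3\eta$. $\square$

### E.2 Influence of a subtree

**Lemma 4.** *Let $T$ be a regular tree and $v$ a vertex of depth $r$.*

(a) *For $s\le K$, we have $\|U_T^s(v)-U_{T_v}^s(v)\|\lesssim1/\lambda$.*

(b) *If $T'$ is obtained by replacing $T_v$ with another regular tree $T_v'$, then*
$$\|Y_T-Y_{T'}\|\lesssim\lambda^{-r}\big(\|S(T_v)-S(T_v')\|+1/\lambda\big).$$

*Proof.* Both claims are trivial for $r=0$, so let $r\ge1$.

(a) Cutting the edge above $v$ removes one entry of size $O(1/\lambda)$ from row $v$ of $L$. It multiplies the other entries involving $v$ by $1+O(1/\lambda)$. Each row indexed by $T_v$ thus changes by $O(1/\lambda)$ in $\ell^1$ norm. Let $e_s=\sup_{u\in T_v}\|U_T^s(u)-U^s_{T_v}(u)\|$. Since states and row sums are bounded, $e_{s+1}\lesssim e_s+1/\lambda$, and $e_0=0$.

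(b) Let $\omega=\|S(T_v)-S(T'_v)\|+1/\lambda$. The two trees share the vertices that are not strict descendants of $v$. Let $e_s(j)$ be the largest difference of the states at step $s$ over the shared vertices at distance $j$ from $v$. By (a), $e_s(0)\lesssim\omega$. Also, $e_0(j)=0$ for $j\ge1$.

A shared vertex at distance $j\ge1$ has exactly one neighbor at distance $j-1$, with weight $O(1/\lambda)$. Its other neighbors are shared vertices at distance $j+1$, with total weight $O(1)$. The only weight between shared vertices that changes is the one between $v$ and its parent. It changes by $O(\omega/\lambda)$, since the degree of $v$ changes by at most $\lambda\omega$. Hence, for $j\ge1$,
$$e_{s+1}(j)\lesssim e_s(j)+e_s(j+1)+\lambda^{-1}e_s(j-1)+\mathbf 1_{j=1}\,\omega/\lambda .$$
Induction on $s\le K$ gives $e_s(j)\lesssim\omega\lambda^{-j}$ for all $j$. The root is at distance $r$. $\square$

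### E.3 Quantization of a signature

**Lemma 5.** *Let $T$ be the rounded tree with the bounds (8), with $\delta\le1/\lambda$ and a fixed root type $x$. For every $t\ge1$ there is a set $\mathcal C_x$ of at most $e^{Ct}$ points such that*
$$\mathbb E\operatorname{dist}(S(T),\mathcal C_x)^2\lesssim\lambda^{-1}t^{-2/d}+\lambda^{-2}.$$

*Proof.* Write $N=N_o$. Clipping increases the distance of the Poisson variable from its mean by at most 1, so $\mathbb E|N-\lambda d_W(x)|^4\lesssim\lambda^2$. For i.i.d. vectors $X_w$ independent of $N$, define
$$\xi(X)=\lambda^{-1/2}\Big(\sum_{w\le N}X_w-\lambda d_W(x)\,\mathbb EX\Big).$$
The bracket equals $\sum_{w\le N}(X_w-\mathbb EX)+(N-\lambda d_W(x))\mathbb EX$. Expanding moments gives, in every dimension,
$$\mathbb E\|\xi(X)\|^2\lesssim\mathbb E\|X\|^2,\qquad\mathbb E\|\xi(X)\|^4\lesssim\sup\|X\|^4.\tag{14}$$
For a function $g$ on $\mathcal X$, we write $\xi(g)$ when $X_w=g(y_w)$, where $y_w$ is the type of child $w$ before rounding.

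**Step 1: first-order approximation.** Let $u^0=f$ and $u^{s+1}=F_s(u^s,\mathcal Lu^s)$ be the continuous states, and let $\varphi^s=u^s/\sqrt{d_W}$. By (2), (3) and induction, these functions are bounded and Lipschitz on each piece, with constants $O(1)$. For a child $w$ of the root, let
$$V_w^s=\sqrt{\lambda/(N_w+1)}\ U^s_{T_w}(w),\qquad R_w^s=V^s_w-\varphi^s(y_w).$$
These variables are bounded, i.i.d. over $w$, and independent of $N$. Lemma 4(a) gives
$$(LU^s)(o)=(N/\lambda)^{-1/2}\,\lambda^{-1}\sum_wV_w^s+O(1/\lambda).\tag{15}$$
We claim that, uniformly in the root type,
$$\mathbb E\|U^s_T(o)-u^s(x)\|^2\lesssim1/\lambda,\qquad\mathbb E\|R^s_w\|^2\lesssim1/\lambda.\tag{16}$$
The first bound is trivial for $s=0$. Applied to $T_w$, the first bound at step $s$ implies the second, by the concentration of $N_w$ and $\delta\le1/\lambda$. Then (14) shows that $\lambda^{-1}\sum_wV_w^s$ is within $O(\lambda^{-1/2})$ of $\int W(x,y)\varphi^s(y)\,dP(y)$ in $L^2$. By (15), $(LU^s)(o)$ is within $O(\lambda^{-1/2})$ of $\mathcal Lu^s(x)$ in $L^2$. This gives the first bound at step $s+1$.

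**Step 2: reduction to one empirical sum.** Let
$$\varphi=(1,\varphi^0,\dots,\varphi^{K-1}),\qquad V_w=(1,V_w^0,\dots,V_w^{K-1}),\qquad\Theta=\lambda^{-1}\sum_wV_w,$$
and let $R_w=V_w-\varphi(y_w)$. The first coordinate of $\Theta$ is $N/\lambda$. Running (5) at the root with the main term of (15) defines a map $\Psi_x$ such that $S(T)=\Psi_x(\Theta)+O(1/\lambda)$.

The vector $\Theta$ lies in the closed convex set where the norm is at most $C$ and the first coordinate is at least $c_{\min}/2$. The map $\Psi_x$ is $O(1)$-Lipschitz there, and we extend it to the whole space by projection. With $\theta_x=d_W(x)\mathbb EV$, we have
$$\Theta=\theta_x+\lambda^{-1/2}\xi(\varphi)+\lambda^{-1/2}\xi(R).$$
By (14) and (16), it follows that
$$\mathbb E\big\|S(T)-\Psi_x\big(\theta_x+\lambda^{-1/2}\xi(\varphi)\big)\big\|^2\lesssim\lambda^{-2}.\tag{17}$$

**Step 3: multiscale quantization.** Let $J=\lfloor d^{-1}\log_2t\rfloor$ and $\varphi_j=\varphi\circ\pi_{2^{-j}}$. Set $g_0=\varphi_0$ and $g_j=\varphi_j-\varphi_{j-1}$ for $1\le j\le J$. Then $\sup\|g_j\|\lesssim2^{-j}$. Moreover, $g_j$, and hence $\xi(g_j)$, takes values in a fixed subspace $E_j$ of dimension $O(2^{jd})$. By (14),
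$$\mathbb E\|\xi(g_j)\|^4\lesssim2^{-4j},\qquad\mathbb E\|\xi(\varphi-\varphi_J)\|^2\lesssim2^{-2J}.$$
Set $r_j=2^{-j}4^{J-j}$ and $\epsilon_j=2^{-j}4^{-(J-j)}$. Let $\mathcal C_j\ni0$ be an $\epsilon_j$-net of the ball of radius $r_j$ in $E_j$, with at most $(3\cdot16^{J-j})^{\dim E_j}$ points. Then
$$\mathbb E\operatorname{dist}(\xi(g_j),\mathcal C_j)^2\le\epsilon_j^2+r_j^{-2}\,\mathbb E\|\xi(g_j)\|^4\lesssim\epsilon_j^2 .$$
The sumset $\mathcal C=\mathcal C_0+\dots+\mathcal C_J$ therefore approximates $\xi(\varphi)$ in $L^2$ within $O(2^{-J}+\sum_j\epsilon_j)=O(t^{-1/d})$. Its size satisfies
$$\log|\mathcal C|\lesssim\sum_{j\le J}2^{jd}(J-j+1)\lesssim t.$$
Take $\mathcal C_x=\Psi_x(\theta_x+\lambda^{-1/2}\mathcal C)$ and use (17). $\square$

## F Third-party results

**Efron–Stein inequality [6, Theorem 3.1].** Let $Y$ be a square-integrable function of independent variables, and let $Y^{(i)}$ be its value after resampling the $i$-th one. Then
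$$\mathbb E\|Y-\mathbb EY\|^2\le\tfrac12\sum_i\mathbb E\|Y-Y^{(i)}\|^2 .$$
The vector form follows from the scalar one by summing over coordinates.

**Ball's theorem [2].** Every hyperplane section of the unit cube has volume at most $\sqrt2$. Equivalently, if the $U_i$ are independent and uniform on $[-\frac12,\frac12]$ and $a\neq0$, then $\sum_ia_iU_i$ has density at most $\sqrt2/\|a\|$.

**Chernoff bounds [6, Chapter 2].** If $X$ is Poisson or binomial with mean $m$, then $\mathbb P(X\le m/2)\le e^{-m/8}$ and $\mathbb P(X\ge u)\le e^{(e-1)m-u}$.

**Paley–Zygmund inequality.** If $X\ge0$ and $0<\mathbb EX^2<\infty$, then $\mathbb P(X>\mathbb EX/2)\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$.

**Volumetric bound.** For $\epsilon\le R$, the centered ball of radius $R$ in $\mathbb R^p$ has an $\epsilon$-net that contains $0$ and has at most $(3R/\epsilon)^p$ points. For $\epsilon>R$, the set $\{0\}$ is an $\epsilon$-net.
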